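# Near-Optimal Policies for Finite Horizon Robust Decomposable Markov Decision Processes by Random Block Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust decomposable Markov decision process (MDP) consists of $N$ little MDPs with uncertain transition probabilities that share a budget in each of $T$ periods. Dimitrov, Dimitrov and Chukova (2014) bound its value by Lagrangian relaxation and give a backward recursion for the multipliers. We show that this recursion can miss the optimal multipliers, that finding them is NP-hard, and that the best Lagrangian bound can be off by order $N$. We replace the recursion with back-propagation on random blocks of little MDPs.

Suppose that rewards are bounded, costs are nonnegative, every state has a free action, and the numbers of resources, actions per state and successors per action are bounded. Then blocks of size $2^{O(T)}/\varepsilon^2$ give the robust value, a feasible policy and Lagrange multipliers, each with expected error at most $\varepsilon N$. For box uncertainty sets and fixed $T$ and $\varepsilon$, the running time is linear in $N$. The value and policy guarantees extend to rewards and uncertainty sets that are Lipschitz functions of a bounded number of population averages. Independently run blocks must have size exponential in $T$. Our running time is doubly exponential in $T$, which is unavoidable under the randomized exponential time hypothesis.

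*Keywords:* Markov processes, Robust dynamic programming, Decomposition, School funding

## 1. Introduction

A school district must divide its budget each year without knowing how each school will respond. Dimitrov et al. (2014) model this problem as a robust decomposable MDP. They relax the budget constraints with Lagrange multipliers, which gives an upper bound that separates over the $N$ schools. Their main result, Theorem 4.4, states that a backward sequence of linear programs finds the best such bound. They leave open how to compute optimal policies tractably, and how to treat rewards or transitions that couple the schools, as a concern for equity would.

That theorem is incorrect as stated, and we give a counterexample in Section 4.2. Repairing it would not be enough, because even the best Lagrangian bound can exceed the true value by a constant amount per school. We therefore approximate the true value directly. Our assumptions are bounded rewards, nonnegative costs, a free action in every state, and bounded numbers of resources, actions per state and successors per action. The schools may all be different, and their state spaces and the budgets may have any size. Our contributions are the following.

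1. Back-propagation on random blocks of $2^{O(T)}/\varepsilon^2$ schools gives the robust value and a feasible policy with expected error at most $\varepsilon N$. It also gives multipliers whose bound is within $\varepsilon N$ of the best Lagrangian bound in expectation (Theorem 4.6). For box uncertainty sets, the running time is $N\exp(2^{O(T)}\varepsilon^{-2}\log(2/\varepsilon))$ (Corollary 5.2).
2. The guarantees for the value and the policy hold when rewards and uncertainty sets are Lipschitz functions of a bounded number of district-wide averages. No concavity is needed.
3. Independently run blocks must have size exponential in $T$ (Theorem 6.3). Under the randomized exponential time hypothesis, an algorithm that is polynomial in the input size needs a factor doubly exponential in $T$ (Theorem 6.4). Both lower bounds hold with a single resource.

Section 2 describes the model and the method in words, and Section 3 discusses related work. Section 4 gives the formulation and proves the main theorem. Section 5 gives the algorithm, Section 6 proves the lower bounds, and Section 7 concludes.

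## 2. The Model

We keep the vocabulary of Dimitrov et al. (2014). Each school is a *little MDP*, and the district is the *big MDP*. In each period the planner observes all the schools and chooses actions within the budget. Nature then chooses a transition distribution for each school from that school's uncertainty set, and the schools move independently. The planner maximizes the expected reward against the worst choices of nature. We also allow the reward and the uncertainty sets to depend on a few district-wide averages, such as the first two moments of proficiency.

A *block* is a subset of the schools, treated as a district of its own with a proportional share of the budget. A small block can be solved exactly. Our question is how large a random block must be to stand in for the whole district.

The usual law of large numbers does not settle this question. If all the schools differ, a small block is far from the district in total variation. Moreover, nature can react to the planner and coordinate its choices across schools. We construct a class of test functions that captures the differences between two populations that either player can exploit. We then show that a sample whose size does not depend on $N$ nearly matches the district on every test.

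## 3. Related Work

Iyengar (2005) and Nilim and El Ghaoui (2005) establish the robust Bellman recursion. Adelman and Mersereau (2008) study relaxations of weakly coupled MDPs with known transition probabilities. For such models, Brown and Smith (2020) prove asymptotic optimality of Lagrangian policies in finite horizon selection problems, and Zhang et al. (2025) prove asymptotic optimality for fully heterogeneous average reward problems. These arguments compare a policy with the Lagrangian or linear programming bound. Proposition 6.1 shows that this comparison cannot succeed for general robust problems.

Killian et al. (2022) use deep reinforcement learning for restless bandits under a minimax regret criterion. Schnitzer et al. (2026) give linear programming formulations for optimizing over product uncertainty sets. We use the underlying reduction to vertices inside each block. Wang et al. (2026) certify lower bounds for multi-agent robust MDPs without forming the joint state space, and optimize the policy heuristically. We know of no earlier approximation scheme for robust decomposable MDPs with heterogeneous little MDPs.

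Narayanan et al. (2021) solve static allocation problems by randomly partitioning clients and resources, which is the idea behind our blocks. Anand et al. (2025) control a cooperative population by solving a sampled subsystem. They represent heterogeneity by finitely many types, and their model has neither an adversary nor a hard shared budget.

Guan et al. (2023) approximate zero-sum games between two large homogeneous teams by comparing sets of reachable distributions. Our analysis follows the same pattern. The new ingredient is a distance between populations under which sampling remains accurate with arbitrary heterogeneity and hard budgets.

We bound the sampling error one period at a time, as Bartlett and Mendelson (2002) do for the layers of a neural network, using the contraction inequality of Maurer (2016). Our lower bounds adapt the variable-by-variable reduction of claims in the sum-check protocol of Lund et al. (1992).

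## 4. Mathematical Formulation of the Model

### 4.1. Notation

The set $I$ indexes the $N$ little MDPs. Little MDP $i$ has a finite state set $\mathcal S_i$ and action sets $\mathcal A_i(s)$. Let $\Omega$ be the set of pairs $\omega=(i,s)$ with $s\in\mathcal S_i$. The periods are $t=1,\dots,T$, and the discount factor is $\beta\in(0,1]$. Terminal values can be represented by a last period with a single free action.

In period $t$, action $a$ at $\omega$ has a cost $C_t(\omega,a)\in\mathbb R_+^m$ and a signal $g_t(\omega,a)\in[-1,1]^k$, where $m,k\ge1$. A joint action is feasible if its total cost is at most $b_t\in\mathbb R_+^m$. Let $z$ be the average of the $N$ signals. The planner receives $NR_t(z)$, and each little MDP moves according to a distribution in a nonempty compact set $\mathbb P_t(\omega,a;z)$.

We assume the following throughout, with $D\ge2$ and $L\ge0$.

- **(A1)** In every period, every state has an action of zero cost, called its *idle* action.
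- **(A2)** Every state has at most $D$ actions. For each $(t,\omega,a)$, a fixed set of at most $D$ successors supports all the distributions in $\mathbb P_t(\omega,a;z)$, for all $z$.
- **(A3)** The function $R_t:[-1,1]^k\to[-1,1]$ is 1-Lipschitz in the $\ell_\infty$ norm. The $\ell_1$ Hausdorff distance between $\mathbb P_t(\omega,a;z)$ and $\mathbb P_t(\omega,a;z')$ is at most $L\|z-z'\|_\infty$.

The value of the big MDP is given by $V_{T+1}=0$ and

$$
V_t(\mathbf s)=\max_{\mathbf a\text{ feasible}}\Big[NR_t(z)+\beta\min_{(p^i)}\sum_{\mathbf s'}\prod_{i\in I}p^i[s'_i]\;V_{t+1}(\mathbf s')\Big],\tag{1}
$$

where $p^i\in\mathbb P_t((i,s_i),a_i;z)$. The inner objective is linear in each $p^i$, so we may take the uncertainty sets to be convex. When a policy is evaluated, nature sees the whole history, including the current action and the random draws made so far.

The *additive model* has $k=1$, $R_t(z)=z$ and $L=0$, so that $g_t$ is the reward of a little MDP. This is the model of Dimitrov et al. (2014). After rescaling the rewards, their school example satisfies our assumptions with $m=1$ and $D=5$.

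For an example with equity, let the signal consist of a proficiency score and its square, and let $R_t(z)=(z_1-z_2+z_1^2)/4$. This reward is proportional to the mean score minus the variance. It is not concave in $z$.

For a block $B\subseteq I$, define $V_t^B$ by (1) with $B$ in place of $I$, $|B|$ in place of $N$, and budgets $|B|b_t/N$. Write $v_t^B=V_t^B/|B|$, and write $v_t^B(\mathbf s,\mathbf a)$ for the corresponding bracket in (1) divided by $|B|$. Joint states and actions are restricted to $B$ where necessary.

### 4.2. The Lagrangian bound

Consider the additive model and multipliers $\lambda_t\in\mathbb R^m_+$. We regard transition distributions as distributions on $\Omega$. Let $J^\lambda_{T+1}=0$ and

$$
J_t^\lambda(\omega)=\max_a\Big[g_t(\omega,a)-\lambda_t\cdot C_t(\omega,a)+\beta\min_{p\in\mathbb P_t(\omega,a)}\langle p,J^\lambda_{t+1}\rangle\Big].\tag{2}
$$

For an initial state $\mathbf s$, put

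$$
U^B(\lambda)=\frac{|B|}{N}\sum_{t=1}^T\beta^{t-1}\lambda_t\cdot b_t+\sum_{i\in B}J_1^\lambda(i,s_i),\qquad U=U^I .
$$

Lemmas 4.1 and 4.2 of Dimitrov et al. (2014) show that $V_1(\mathbf s)\le U(\lambda)$. Their recursion works backward in time. It chooses $\lambda_t$ to minimize the unweighted sum of the period $t$ Lagrangian values over all little MDPs and all states, where each value includes an equal share of the budget term. Their Theorem 4.4 asserts that the result minimizes $U$.

**Example 4.1.** Take one decision period, a budget of 2, and two identical little MDPs with three states. The idle action earns 0. A second action costs 2, earns 1 in the first state, and earns 0 in the other two.

For each little MDP, the Lagrangian values of the three states sum to $3\lambda+\max\{0,1-2\lambda\}$. The recursion therefore chooses $\lambda=0$. If both little MDPs start in the first state, then $U(0)=2$, whereas $U(1/2)=1$.

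The published proof treats a minimizer of a sum of coordinates as a minimizer of each coordinate, and this is the step that fails. The upper bound $V_1\le U(\lambda)$ remains valid.

### 4.3. Comparing two populations

A population is a distribution $x$ on $\Omega$, and a decision is a distribution $y$ on pairs $(\omega,a)$. Let $Y_t(x)$ be the set of decisions with marginal $x$ and $\langle y,C_t\rangle\le b_t/N$. It is nonempty by (A1). Put $z(y)=\langle y,g_t\rangle$. The populations that nature can produce from $y$ form the compact convex set

$$
X_t(y)=\Big\{\sum_{\omega,a}y(\omega,a)\,p_{\omega,a}\;:\;p_{\omega,a}\in\mathbb P_t(\omega,a;z(y))\Big\}.
$$

Define a deterministic game by $W_{T+1}=0$ and

$$
Q_t(y)=R_t(z(y))+\beta\min_{x^+\in X_t(y)}W_{t+1}(x^+),\qquad W_t(x)=\max_{y\in Y_t(x)}Q_t(y).
$$

We use this game only in the analysis.

For a class $F$ of functions, let $\|\mu\|_F=\sup_{f\in F}|\langle\mu,f\rangle|$, and let $\operatorname{aconv}F$ be the closed convex hull of $F\cup-F$. In period $t$, write

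$$
H_{f,z}(\omega,a)=\max_{p\in\mathbb P_t(\omega,a;z)}\langle p,f\rangle,\qquad
f_{\psi,\lambda}(\omega)=\max_a\big[\psi(\omega,a)-\lambda\cdot C_t(\omega,a)\big].
$$

Our test classes are defined backward from $F_{T+1}=\{0\}$ by

$$
\begin{aligned}
G_t&=\operatorname{aconv}\big(\{g_t[1],\dots,g_t[k]\}\cup\{H_{f,z}:f\in F_{t+1},\ z\in[-1,1]^k\}\big),\\
F_t&=\operatorname{aconv}\{f_{\psi,\lambda}:\psi\in G_t,\ \lambda\in\mathbb R^m_+\}.
\end{aligned}\tag{3}
$$

By induction, all tests take values in $[-1,1]$. The lower bound on $f_{\psi,\lambda}$ comes from the idle action. For the same reason, large charges can be truncated:

$$
f_{\psi,\lambda}(\omega)=\max_a\big[\psi(\omega,a)-\min\{\lambda\cdot C_t(\omega,a),2\}\big].\tag{4}
$$

Lemma 4.2 shows that a move of either player in one population can be imitated in a nearby population. Let $\Lambda_{T+1}=0$ and $\Lambda_t=1+\beta(1+L)\Lambda_{t+1}$. Then $\Lambda_t\le\Lambda:=T(1+L)^{T-1}$.

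**Lemma 4.2.**

(a) *For every $y\in Y_t(x)$ and every $x'$, some $y'\in Y_t(x')$ satisfies $\|y-y'\|_{G_t}\le\|x-x'\|_{F_t}$.*

(b) *For every $x^+\in X_t(y)$ and every $y'$, some $\tilde x\in X_t(y')$ satisfies $\|x^+-\tilde x\|_{F_{t+1}}\le(1+L)\|y-y'\|_{G_t}$.*

(c) *The functions $Q_t$ and $W_t$ are $\Lambda_t$-Lipschitz in $\|\cdot\|_{G_t}$ and $\|\cdot\|_{F_t}$, respectively.*

*Proof.* Linear programming duality gives

$$
S(x,\psi):=\max_{y\in Y_t(x)}\langle y,\psi\rangle=\min_{\lambda\ge0}\big[\lambda\cdot b_t/N+\langle x,f_{\psi,\lambda}\rangle\big].
$$

Using at $x$ a multiplier that is optimal at $x'$, we get $S(x,\psi)-S(x',\psi)\le\|x-x'\|_{F_t}$ for all $\psi\in G_t$. The class $G_t$ is compact, convex and symmetric. By the minimax theorem,

$$
\min_{y'\in Y_t(x')}\|y-y'\|_{G_t}=\max_{\psi\in G_t}\big[\langle y,\psi\rangle-S(x',\psi)\big]\le\|x-x'\|_{F_t}.
$$

This proves (a).

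The maximum of $\langle\cdot,f\rangle$ over $X_t(y)$ is $\langle y,H_{f,z(y)}\rangle$. The minimax theorem and (A3) therefore give

$$
\begin{aligned}
\min_{\tilde x\in X_t(y')}\|x^+-\tilde x\|_{F_{t+1}}
&\le\max_{f\in F_{t+1}}\big[\langle y,H_{f,z(y)}\rangle-\langle y',H_{f,z(y')}\rangle\big]\\
&\le\|y-y'\|_{G_t}+L\|z(y)-z(y')\|_\infty .
\end{aligned}
$$

The coordinates of $g_t$ belong to $G_t$, so $\|z(y)-z(y')\|_\infty\le\|y-y'\|_{G_t}$. This proves (b).

Part (c) follows by backward induction. The claim for $W_{t+1}$, together with (b) and (A3), gives the claim for $Q_t$. Part (a) then gives the claim for $W_t$. The induction also shows that the extrema defining these functions are attained. □

We next show that the test classes are small. For independent uniform signs $\sigma_j$, define the normalized Rademacher complexity

$$
\rho(F)=\sup_{h\ge1}\ \sup_{\omega_1,\dots,\omega_h}\ \frac1{\sqrt h}\,\mathbb E\sup_{f\in F}\sum_{j=1}^h\sigma_jf(\omega_j),
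$$

where the points range over the domain of $F$. We use four standard facts.

- **(R1)** Taking the closed convex hull does not change $\rho$. If $F$ and $F'$ both contain 0, then $\rho(F\cup F')\le\rho(F)+\rho(F')$.
- **(R2)** If $\hat x$ is the empirical distribution of $h$ independent points, not necessarily identically distributed, then $\mathbb E\sup_{f\in F}\langle\hat x-\mathbb E\hat x,f\rangle\le2\rho(F)/\sqrt h$.
- **(R3)** A class of indicator functions of VC dimension at most $\nu$ has $\rho=O(\sqrt\nu)$.
- **(R4)** Let $\Phi_1,\dots,\Phi_h$ be $\kappa$-Lipschitz in the Euclidean norm on $\mathbb R^M$. With the suprema taken over any bounded set of tuples $(u_1,\dots,u_h)$ of vectors,
$$
\mathbb E\sup\sum_j\sigma_j\Phi_j(u_j)\le\sqrt2\,\kappa\sum_{l=1}^M\mathbb E\sup\sum_j\sigma_ju_j[l].
$$

Fact (R1) follows from the definition. Facts (R2) and (R3) are symmetrization and the chaining bound for VC classes (Vershynin, 2018, Section 8.3). Fact (R4) is the inequality of Maurer (2016), followed by splitting the supremum over coordinates.

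**Lemma 4.3.** *For all $t$, both $\rho(F_t)$ and $\rho(G_t)$ are $O\big((1+L)(m+k)(4D)^{2T}\big)$, with an absolute implied constant.*

*Proof.* The number $H_{f,z}(\omega,a)$ is a function of the vector $Lz$ and of the values of $f$ at $D$ successors. We repeat a successor if there are fewer than $D$. This function is 1-Lipschitz in the $\ell_\infty$ norm in each of the two vectors. It is thus $\sqrt2$-Lipschitz in the joint Euclidean norm, and it extends to the whole space with the same constant.

By (R4), the functions $H_{f,z}$ have complexity at most $2(D\rho(F_{t+1})+kL)$. Each class $\{0,\pm g_t[l]\}$ has complexity at most 1. Hence (R1) gives

$$
\rho(G_t)\le4D\rho(F_{t+1})+(4L+1)k.
$$

Next, $\min\{\lambda\cdot C,2\}=\int_0^2\mathbf 1\{\lambda\cdot C>\tau\}\,d\tau$, and halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By (R1) and (R3), the truncated charges in (4) have complexity $O(\sqrt m)$. The right side of (4) is a $\sqrt2$-Lipschitz function of $D$ values of $\psi$ and $D$ truncated charges. So (R4) and (R1) give

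$$
\rho(F_t)\le4D\big(\rho(G_t)+O(\sqrt m)\big).
$$

Iterating the two inequalities from $\rho(F_{T+1})=0$ proves the lemma. □

### 4.4. Approximation by blocks

Put $\theta=c_1(1+L)(m+k)(4D)^{2T}$, where $c_1\ge1$ is a sufficiently large absolute constant. By Lemma 4.3 and (R2), the empirical distribution of $h$ independent points has expected distance at most $\theta/(2\sqrt h)$ from its mean, in each of our seminorms.

For a block $B$ in state $\mathbf s$, let $x^B$ be the uniform distribution on the points $(i,s_i)$ with $i\in B$. For a joint action $\mathbf a$, let $y^B_{\mathbf a}$ be the uniform distribution on the points $((i,s_i),a_i)$. The action is feasible for the block exactly when $y^B_{\mathbf a}\in Y_t(x^B)$.

If $\mathbf s$ is fixed and $B$ is a uniformly random subset of size $h$, then

$$
\mathbb E\|x^B-x^I\|_{F_t}\le\theta/\sqrt h.\tag{5}
$$

This follows from the comparison of Hoeffding (1963). Draw $h$ indices independently and uniformly, and extend the set of drawn indices uniformly at random to a set $B$ of size $h$. By symmetry, the conditional mean of the sample's empirical distribution given $B$ is $x^B$. Jensen's inequality gives (5).

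The next lemma rounds a fractional decision. It needs no lower bound on the budget and no upper bound on the costs.

**Lemma 4.4.** *For every block $B$ of size $h$ and every $y\in Y_t(x^B)$, some action $\mathbf a$ that is feasible for $B$ satisfies $\|y^B_{\mathbf a}-y\|_{G_t}\le\theta/\sqrt h$.*

*Proof.* Independently for each $i\in B$, draw action $a$ with probability $hy((i,s_i),a)$. The resulting empirical distribution has mean $y$, so its expected distance from $y$ is at most $\theta/(2\sqrt h)$.

Let $N_j(\tau)$ count the drawn actions that use more than $\tau$ units of resource $j$, and set

$$
\kappa_j=\Big\lceil\sup_{\tau\ge0}\big(N_j(\tau)-\mathbb EN_j(\tau)\big)\Big\rceil\in\{0,\dots,h\}.
$$

By (R2) and (R3), $\mathbb E\kappa_j=O(\sqrt h)$. For each $j$, replace the $\kappa_j$ drawn actions that use the most of resource $j$ by idle actions. The remaining use of resource $j$ is at most

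$$
\int_0^\infty(N_j(\tau)-\kappa_j)_+\,d\tau\le\int_0^\infty\mathbb EN_j(\tau)\,d\tau=h\langle y,C_t[j]\rangle\le hb_t[j]/N.
$$

The modified action is therefore always feasible. Each replacement moves the empirical distribution by at most $2/h$, so the replacements add $O(m/\sqrt h)$ to the expected distance. This is at most $\theta/(2\sqrt h)$ when $c_1$ is large. Some outcome then satisfies the stated bound. □

Fix $n\le N$, and put $e=\Lambda\theta/\sqrt n$.

**Lemma 4.5.** *For every block $B$ with $|B|\ge n$, including $B=I$, every state $\mathbf s$ and every action $\mathbf a$,*

$$
|v_t^B(\mathbf s)-W_t(x^B)|\le2Te,\qquad|v_t^B(\mathbf s,\mathbf a)-Q_t(y^B_{\mathbf a})|\le2Te.
$$

*Proof.* Let $e_t$ be the maximum of the first difference over all states, so that $e_{T+1}=0$. Fix $\mathbf s$ and $\mathbf a$. As nature's choices vary, the mean $x^+$ of the next empirical distribution ranges over exactly $X_t(y^B_{\mathbf a})$. For each choice the little MDPs move independently, so Lemma 4.2(c) gives

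$$
|\mathbb Ev^B_{t+1}(\mathbf s')-W_{t+1}(x^+)|\le e_{t+1}+e.
$$

The immediate rewards agree. Minimizing over nature's choices bounds the second difference by $e_{t+1}+e$.

Every feasible action gives a point of $Y_t(x^B)$. Conversely, by Lemmas 4.4 and 4.2(c), every point of $Y_t(x^B)$ can be replaced by a feasible action at a loss of at most $e$ in $Q_t$. Thus $e_t\le e_{t+1}+2e$, and both bounds follow. □

A *random partition* divides a uniformly random ordering of $I$ into $\lfloor N/n\rfloor$ blocks. All have size $n$ except the last, whose size lies in $[n,2n)$. We consider two policies.

The *independent policy* draws one random partition and lets each block follow its own optimal policy throughout.

The *coordinated policy* draws a new random partition in each period. The first block, $B_1$, takes an action $\mathbf a^1$ that is optimal for its own problem from the current state and period. Every other block $B$ takes a feasible action $\mathbf a$ that minimizes

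$$
\|y^B_{\mathbf a}-y^{B_1}_{\mathbf a^1}\|_{G_t}\tag{6}
$$

to within $1/\sqrt n$. Both policies meet the budget on every sample path.

**Theorem 4.6.** *Assume (A1)–(A3). Let*

$$
K=16D^2(1+L),\qquad\Delta=c\,(m+k)\,T^3K^T,
$$

*where $c$ is a sufficiently large absolute constant. For every initial state $\mathbf s$ and every $n\le N$, the following hold.*

(a) *Each block $B$ of a random partition satisfies $\mathbb E\,|Nv_1^B(\mathbf s)-V_1(\mathbf s)|\le\Delta N/\sqrt n$.*

(b) *The coordinated policy has worst-case expected reward at least $V_1(\mathbf s)-\Delta N/\sqrt n$.*

(c) *In the additive model, the independent policy has the same guarantee. Given the partition, its worst-case expected reward is exactly $\sum_BV_1^B(\mathbf s)$.*

(d) *In the additive model, let $\lambda^B$ minimize $U^B$ for one block of a random partition. Then $\mathbb E\,U(\lambda^B)\le\min_{\lambda\ge0}U(\lambda)+\Delta N/\sqrt n$.*

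*Proof.* We have $\Lambda\theta=c_1(m+k)TK^T$. With $c=13c_1$, it suffices to bound each error per little MDP by $13T^2e$.

Lemma 4.5, Lemma 4.2(c) and (5) show that, in any period and any fixed state,

$$
\mathbb E|v_t^B(\mathbf s)-v_t^I(\mathbf s)|\le(4T+1)e.\tag{7}
$$

This proves (a).

For (b), fix the period and the current state, and write $y^1=y^{B_1}_{\mathbf a^1}$. By Lemmas 4.2(a) and 4.4, the minimum of (6) is at most $\|x^B-x^{B_1}\|_{F_t}+\theta/\sqrt n$. The partition is drawn after the state is fixed, so (5) applies to both blocks. The action chosen by $B$ thus has expected distance at most $4\theta/\sqrt n$ from $y^1$.

Let $\mathbf a$ be the resulting action of the big MDP. Its distribution $y^I_{\mathbf a}$ is a weighted average of those of the blocks, so $\mathbb E\|y^I_{\mathbf a}-y^1\|_{G_t}\le4\theta/\sqrt n$. We now apply Lemma 4.5, Lemma 4.2(c), Lemma 4.5 again, and (7):

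$$
\begin{aligned}
\mathbb Ev_t^I(\mathbf s,\mathbf a)&\ge\mathbb EQ_t(y^I_{\mathbf a})-2Te\\
&\ge\mathbb EQ_t(y^1)-(2T+4)e\\
&\ge\mathbb Ev_t^{B_1}(\mathbf s)-(4T+4)e\\
&\ge v_t^I(\mathbf s)-(8T+5)e .
\end{aligned}
$$

The quantity $v_t^I(\mathbf s,\mathbf a)$ already allows nature to respond to the realized action. By (1), the policy's largest loss per little MDP from period $t$ onward exceeds that from period $t+1$ onward by at most $(8T+5)e$. The total is at most $13T^2e$, which proves (b).

For (c), fix the partition, and suppose that the policy's continuation value is $\sum_BV^B_{t+1}$. The rewards add over blocks, and nature can minimize each term separately. The policy's value in period $t$ is then $\sum_BV_t^B$. Backward induction and (7) prove (c).

For (d), we show that $J_t^\lambda\in\Lambda_tF_t$ for all $\lambda$. This holds for $t=T+1$. Suppose that $J^\lambda_{t+1}=\Lambda_{t+1}f$ with $f\in F_{t+1}$. Since $\min_p\langle p,f\rangle=-H_{-f,z}$ and $L=0$, the function

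$$
\psi=\big(g_t-\beta\Lambda_{t+1}H_{-f,z}\big)/\Lambda_t
$$

belongs to $G_t$. By (2), $J_t^\lambda=\Lambda_tf_{\psi,\lambda_t/\Lambda_t}$, which completes the induction. The budget terms cancel in the following difference, so

$$
\sup_{\lambda\ge0}\Big|\frac{U^B(\lambda)}{|B|}-\frac{U(\lambda)}N\Big|\le\Lambda\|x^B-x^I\|_{F_1}.
$$

By (5), using $\lambda^B$ in place of a minimizer of $U$ costs at most $2e$ per little MDP in expectation. The minimizers exist because each $U^B$ is continuous and, by the idle action, nondecreasing in any multiplier large enough to exclude every action that uses its resource. This threshold is uniform in the other multipliers, since $|J_t^\lambda|\le\Lambda$. □

## 5. Solving the Model

For running times we make one more assumption.

- **(A4)** Each uncertainty set is a polytope with at most $4^D$ vertices. The data are rational, and the rewards and vertices at a rational $z$ can be evaluated in polynomial time.

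Box uncertainty sets on $D$ successors satisfy the bound on vertices. We suppress factors polynomial in the bit length of the numbers and in the time for one evaluation.

Within two blocks, at most $M=4nD^{2T}$ states, and at most $M$ state-action pairs, of the little MDPs are reachable in any one period. The following steps use only these.

1. **Solve a block.** Back-propagate (1) over the reachable joint states, enumerating the joint actions. The inner objective is linear in each $p^i$, so its minimum is attained at a tuple of vertices. Enumerate these tuples.

2. **Coordinate the blocks, if the model is not additive.** To evaluate (6), restrict the tests to the reachable points of the two blocks. Run (3) backward, representing each class by points of a grid of mesh $\eta$.

   (a) For a convex hull, keep the grid points within $\ell_\infty$ distance $\eta$ of the hull. This takes one linear program per point.

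   (b) For the functions $H_{f,z}$, use every stored $f$ and every $z$ in a grid of mesh $\eta/(1+L)$, and round the results.

   (c) For (4), find the grid cells of $[0,2]^M$ that contain a vector of truncated charges for some $\lambda\ge0$. Each cell imposes linear inequalities on $\lambda$. Combine a corner of each such cell with each stored $\psi$.

   Then enumerate the feasible actions of the block and choose the best one.

3. **Compute multipliers, if they are wanted.** Enumerate nature's choices of one vertex for each period and each reachable pair $(\omega,a)$. Each choice gives an ordinary weakly coupled MDP, whose best Lagrangian bound is a linear program. Keep the multipliers with the smallest value.

**Lemma 5.1.** *Under (A1)–(A4), if $n\ge m+k$, these steps compute the values, policies and multipliers of Theorem 4.6 in time $\exp(K^{O(T)}n\log n)$ per block.*

*Proof.* In each period, Step 1 considers at most $D^{4Tn}$ joint states, $D^{2n}$ actions, $4^{2Dn}$ tuples of vertices and $D^{2n}$ successors.

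Each operation in Step 2 is nonexpansive in the stored tests and adds $O(\eta)$ to their $\ell_\infty$ Hausdorff error. The final error in (6) is thus $O(T\eta)$. Taking $\eta$ to be a small multiple of $1/(T\sqrt n)$ gives the required accuracy. The grids have $(Tn(1+L))^{O(M+k)}$ points, and the work is polynomial in this number.

In Step 3, for fixed $\lambda$, any choice of vertices gives values at least as large as those in (2). The minimizing vertices give equality. Hence $U^B(\lambda)$ is the minimum of the enumerated bounds, and the two minimizations can be interchanged. There are at most $4^{DMT}$ choices. □

**Corollary 5.2.** *Assume (A1)–(A4), and fix $D,L,m,k$. For $\varepsilon\in(0,1)$, time*

$$
N\exp\big(2^{O(T)}\varepsilon^{-2}\log(2/\varepsilon)\big)
$$

*suffices to run a feasible randomized policy with worst-case expected reward at least $V_1(\mathbf s)-\varepsilon N$. It also suffices to compute a number $\overline V$ such that, with probability at least $3/4$,*

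$$
V_1(\mathbf s)\le\overline V\le V_1(\mathbf s)+\varepsilon N.
$$

*In the additive model, it suffices to compute multipliers whose expected bound is within $\varepsilon N$ of $\min U$.*

*Proof.* Take $n=\lceil(8\Delta/\varepsilon)^2\rceil$. If $N<n$, apply Steps 1 and 3 to the whole problem. Otherwise, apply Theorem 4.6 and Lemma 5.1, and put $\overline V=Nv_1^B(\mathbf s)+\varepsilon N/2$. Markov's inequality gives the stated probability. □

Taking the median of independent repetitions reduces the failure probability exponentially.

For a fixed $\beta<1$, the dependence on the horizon can be removed. Plan with accuracy $\varepsilon/2$ for the first $\lceil(1-\beta)^{-1}\log(4/(\varepsilon(1-\beta)))\rceil$ periods, and idle afterward. The truncation loses at most $\varepsilon N/2$, and the block size is then polynomial in $1/\varepsilon$.

## 6. Computational Lower Bounds

All instances in this section are additive and satisfy (A1)–(A4), with $m=1$, $D=4$, $\beta=1$ and $b_t=N$. The proofs use rewards in $[-4,4]$. Proposition 6.1 and the two theorems refer to the instances obtained by dividing these rewards by 4.

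### 6.1. Balancing instances

We specify an action by a *position* $u\in\{-1,0,1\}$ and a *bonus* $w\in[-1,1]$. It costs $1+u$ and earns $u+w$. It also has an idle twin with the same position, bonus and transitions, which costs 0 and earns $u+w-2(1+u)$. We say that *nature chooses* among some successors when the uncertainty set contains all distributions on them.

Let $\xi\in[-1,1]$ and $\lambda=1-\xi$. An action's reward minus $\lambda$ times its cost equals $w+\xi u-\lambda$, and the same quantity for its twin is no larger. A block with budget $b^B_t$ therefore satisfies, for every feasible joint action,

$$
\text{reward in period }t\ \le\ \sum_{i\in B}(w_i+\xi u_i)+(1-\xi)(b_t^B-|B|).\tag{8}
$$

If $b_t^B=|B|$ and the positions sum to zero, the block can earn $\sum_iw_i$ by using no twins. Given $\xi_1,\dots,\xi_T$, we call the sum of $w+\xi_tu$ over the periods the *score* of a little MDP.

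**Proposition 6.1.** *For every even $N$, some instance with $T=2$ satisfies $\min U-V_1\ge N/8$. When $T$ is part of the input, computing $\min U$ is NP-hard.*

*Proof.* Raising $\lambda_t$ above 2 only adds $N(\lambda_t-2)$ to $U$, so we may restrict to $\lambda\in[0,2]^T$. There, $U(\lambda)$ is the sum of the robust optimal scores of the little MDPs for $\xi_t=1-\lambda_t$.

For the first claim, all bonuses and all first period positions are zero. In period 1, the planner commits each of $N/2$ little MDPs to a second period position of $\pm1$. Nature then chooses such a position for each of the others. The optimal scores are $|\xi_2|$ and $-|\xi_2|$, respectively, so $\min U=0$.

In the big MDP, nature gives all its positions the sign of the planner's total, choosing $+1$ if that total is zero. The sum of all positions then has absolute value at least $N/2$. By (8), $V_1\le-N/2$ before rescaling.

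For the second claim, take one little MDP for each clause of a 3-CNF formula, with zero bonuses. After period 1, nature chooses a literal of the clause. If the literal involves variable $j$, the position in period $j+1$ is $-1$ for a positive literal and $+1$ for a negative one. All other positions are zero. Every clause contributes at least $-1$ to $U$. All can contribute $-1$ at once exactly when the formula is satisfiable. □

On the first instance, the bound $\overline V$ of Corollary 5.2 is smaller than every Lagrangian bound by at least $(1/8-\varepsilon)N$, with probability at least $3/4$.

### 6.2. Simulating many constraints with one budget

We now make a single resource enforce $2^d$ separate balancing requirements in few periods. Let $d\ge1$ and $\ell\ge2$, and put

$$
q=2^\ell,\qquad\delta=(1-1/q)^d.
$$

Encode the elements of the field $\mathbb F_q$ by the strings in $\{-1,1\}^\ell$.

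For an *address* $j\in\{0,1\}^d$, a player called the *prover* follows the script below, naming field elements one bit per period. A *silent* bit has position 0 and bonus 0. An *exposed* bit has position equal to the bit and bonus $-1$.

1. In one period with position 0, the prover either resigns, with bonus $-\delta$, or plays, with bonus $\delta$. After a resignation, all positions and bonuses are zero. Set $\chi_0=1$.
2. For $r=1,\dots,d$, the prover names $\alpha_r$ with silent bits and then $\hat\zeta_r$ with exposed bits. Set $\chi_r=\chi_{r-1}+\alpha_r(\hat\zeta_r-j_r)$.
3. The prover names $\hat\zeta_{d+1}$ with exposed bits. Then the bits of $\chi_d+\hat\zeta_{d+1}$ are exposed, with no further choice.

In a little MDP of type $(j,+)$, the planner is the prover and makes each choice by her action. In type $(j,-)$, nature is the prover and makes each choice in the transition into the relevant period. All positions and bonuses of the script are negated in type $(j,-)$.

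Both types have an *entry period* before the script, with position 0. There the planner may continue, with bonus 0, or withdraw the little MDP, with bonus $-\delta$ and zero positions and bonuses afterward. The construction takes $2+2\ell(d+1)$ periods. Each type needs $O(q^3)$ states per period.

**Lemma 6.2.** *Consider a block at the entry period. Let $\nu_j$ be its number of little MDPs of type $(j,+)$ minus its number of type $(j,-)$. For any budgets $b_t^B\ge0$, its value before rescaling is at most*

$$
-\delta\sum_j|\nu_j|+\sum_t(b_t^B-|B|).
$$

*Equality holds when $b_t^B=|B|$ in every period.*

*Proof.* Suppose first that $b_t^B=|B|$. The planner pairs little MDPs that have the same address and opposite signs, and withdraws the $\sum_j|\nu_j|$ unpaired ones. Within each pair she copies nature's choice, which is visible in the current state. All positions and bonuses in a pair cancel, so she earns $-\delta\sum_j|\nu_j|$.

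For the upper bound we give a randomized strategy for nature. Let $\phi(j)=1$ if $\nu_j<0$, and $\phi(j)=0$ otherwise. Extend $\phi$ to a multilinear polynomial on $\mathbb F_q^d$. Nature privately draws independent uniform $\zeta_1,\dots,\zeta_{d+1}\in\mathbb F_q$. For address $j$, define the affine function

$$
A_r(X)=\phi(\zeta_1,\dots,\zeta_{r-1},X,j_{r+1},\dots,j_d).
$$

Put $\tau_0=\phi(j)$ and $\tau_r=A_r(\zeta_r)$, so that $A_r(j_r)=\tau_{r-1}$. In type $(j,-)$, nature resigns if $\phi(j)=0$. Otherwise it plays, takes $\alpha_r$ to be the slope of $A_r$, and names $\hat\zeta_r=\zeta_r$ for $r=1,\dots,d+1$.

We apply (8) on each sample path with the following values of $\xi_t$. While $\hat\zeta_r$ is exposed, use the bits of $\zeta_r$. In the last $\ell$ periods, use the bits of $\phi(\zeta_1,\dots,\zeta_d)+\zeta_{d+1}$. In all other periods, use 0. These values are the same for all addresses, and each has mean zero. It therefore suffices to bound the expected total score by $-\delta\sum_j|\nu_j|$.

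Call an exposed bit a *mismatch* if it differs from $\xi_t$. A prover who plays obtains $\delta$ minus twice the number of mismatches. This is the score in type $(j,+)$ and its negative in type $(j,-)$. A withdrawn little MDP scores $-\delta$.

Suppose that $\phi(j)=1$. Nature's choices keep $\chi_r=\tau_r$ for all $r$, so it has no mismatches. Every little MDP of type $(j,-)$ scores $-\delta$, and every one of type $(j,+)$ scores at most $\delta$. The address contributes at most $-\delta|\nu_j|$.

Suppose that $\phi(j)=0$, and consider a little MDP of type $(j,+)$ in which the planner plays. Let $E_r$ be the event that a mismatch has occurred by the end of round $r$ or that $\chi_r\ne\tau_r$. The event $E_0$ holds.

If $E_{r-1}$ holds and there has been no mismatch, then $X\mapsto\chi_{r-1}+\alpha_r(X-j_r)$ and $A_r$ are distinct affine functions. They agree at no more than one point. The planner completes $\alpha_r$ before any move of nature depends on $\zeta_r$. So, with conditional probability at least $1-1/q$, the two functions differ at $\zeta_r$. In that case, either $\hat\zeta_r\ne\zeta_r$, which is a mismatch, or $\chi_r\ne\tau_r$.

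It follows that $\Pr(E_d)\ge\delta$. On $E_d$, a mismatch occurs by the end of the script. The expected score is thus at most $\delta-2\delta=-\delta$. Resigning or withdrawing also scores $-\delta$. Every little MDP of type $(j,-)$ scores at most $\delta$, so this address too contributes at most $-\delta|\nu_j|$ in expectation. □

### 6.3. Block size and running time

**Theorem 6.3.** *Let $T=(2\ell+1)(d+1)+2$ and $N\ge4(2^d+3n)$. There is an instance with $N$ identical little MDPs such that every partition into blocks of size at most $n$, with any division of the budgets fixed in advance, satisfies*

$$
V_1-\sum_BV_1^B\ \ge\ \frac{\delta N}{8\sqrt{1+3n2^{-d}}}.
$$

*Here $V_1^B$ is computed with the budgets assigned to $B$.*

*Proof.* In $d+1$ initial periods with zero positions and bonuses, each little MDP draws a uniform type by fair coin flips. It then reaches the entry period.

Consider a block of size $h$, and let $\mu=h2^{-d}$. Each $\nu_j$ is a sum of independent symmetric variables, with $\mathbb E\nu_j^2=\mu$ and $\mathbb E\nu_j^4\le\mu+3\mu^2$. Hölder's inequality gives

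$$
\frac{\mu}{\sqrt{1+3\mu}}\le\mathbb E|\nu_j|\le\sqrt\mu.
$$

Apply (8) with $\xi=0$ in the initial periods, and Lemma 6.2 afterward. The budget terms cancel when summed over the blocks, so

$$
\sum_BV_1^B\le-\frac{\delta N}{\sqrt{1+3n2^{-d}}}.
$$

For the whole population, the equality in Lemma 6.2 and the assumption on $N$ give

$$
V_1\ge-\delta\sqrt{2^dN}\ge-\frac{\delta N}{2\sqrt{1+3n2^{-d}}}.
$$

Subtract the two bounds and divide by 4. □

For $\ell=2$ and $n\ge2^d$, we have $T=5d+7$, and the loss is at least $(9/8)^{d/2}N/(16\sqrt n)$. Thus the bound $2^{O(T)}N/\sqrt n$ in Theorem 4.6(c) has the correct power of $n$, and its exponential factor is necessary. If instead $\ell\ge2$ is the least integer with $2^\ell\ge2d$, then $\delta\ge1/2$. Even a loss below $N/32$ then requires blocks of size $2^{\Omega(T/\log T)}$.

The randomized exponential time hypothesis states that, for some $c_0>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{c_0v})$. We use the following consequence of the sparsification lemma (Impagliazzo et al., 2001) and the quasilinear PCP theorem (Dinur, 2007). Under the hypothesis, there is a rational $\gamma\in(0,1)$ for which no bounded-error algorithm, running in time $2^{O(N^{1-\eta})}$ for some $\eta>0$, distinguishes these two cases for a 3-CNF formula with $N$ clauses:

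- the formula is satisfiable;
- every assignment satisfies at most $(1-\gamma)N$ clauses.

**Theorem 6.4.** *Assume the randomized exponential time hypothesis, and consider additive instances with $m=1$, $D=4$ and $\beta=1$. No algorithm with running time $\operatorname{poly}(\text{input size})\cdot f(T,\varepsilon)$ can estimate $V_1$ to within $\varepsilon N$ with probability $2/3$, or run a policy with worst-case expected loss at most $\varepsilon N$, in either of the following cases.*

(a) *$\varepsilon$ is an input, and $f=\exp(2^{o(T)}\varepsilon^{-a})$ for some constant $a$.*

(b) *$\varepsilon$ is a sufficiently small absolute constant, and $f=\exp(2^{o(T/\log T)})$.*

*Proof.* Given a formula with $N$ clauses, let $d=\lceil\log_2(3N)\rceil$, and give the variables distinct addresses. Create one little MDP for each clause.

In a first period with zero positions, the planner either retires the little MDP, with bonus $-\delta(1-\gamma/2)$ and zero positions and bonuses afterward, or keeps it, with bonus 0. For each kept clause, nature chooses a literal. A positive literal at address $j$ leads to the entry period of type $(j,+)$, and a negative literal leads to that of type $(j,-)$.

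Let $Z$ be the kept set. By Lemma 6.2, the best reward that the planner can guarantee with this choice is

$$
-\delta(1-\gamma/2)(N-|Z|)-\delta\max\sum_j|\nu_j|,\tag{9}
$$

where the maximum is over nature's choices of literals. Put $V_0=-\delta(1-\gamma/2)N$.

If the formula is satisfiable, nature can choose consistent literals, and the maximum equals $|Z|$. Then $V_1=V_0$, and a policy loses at least $\delta\gamma\,\mathbb E|Z|/2$.

In the other case, set each variable by the sign of $\nu_j$. This assignment satisfies at least $\sum_j|\nu_j|$ clauses, so the maximum is at most $(1-\gamma)N$. Keeping every clause shows that $V_1\ge V_0+\delta\gamma N/2$. Also, by (9), a policy guarantees at most $V_0+\delta\,\mathbb E|Z|$.

Take $\varepsilon\le\delta\gamma^2/160$, which allows an error of at most $\delta\gamma^2N/40$ before rescaling. An estimate of the value separates the two cases. A policy with the stated loss has $\mathbb E|Z|\le\gamma N/20$ in the first case and $\mathbb E|Z|\ge0.47\gamma N$ in the second. A constant number of independent runs of its first period also separates them.

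For (a), choose a constant $\ell$ with $(1-1/q)^{-a}\le\sqrt2$, and let $\varepsilon=\delta\gamma^2/160$. Then $T=O(\log N)$ and $\varepsilon^{-a}=O(\sqrt N)$, so $f\le\exp(N^{1/2+o(1)})$.

For (b), choose the least $\ell\ge2$ with $2^\ell\ge2d$. Then any $\varepsilon\le\gamma^2/320$ suffices and $T=\Theta(d\log d)$, so $f\le\exp(N^{o(1)})$.

In both cases the instance is constructed in polynomial time, and we obtain a contradiction. □

## 7. Discussion and Conclusion

Under (A1)–(A3), a robust decomposable MDP can be solved to any fixed accuracy per school by working with blocks whose size does not depend on the number of schools. This gives an additive approximation for the policy problem left open by Dimitrov et al. (2014). It also covers their questions on equity and coupled transitions, when the coupling is Lipschitz in finitely many averages. Theorem 4.6(d) provides a valid approximate form of their Theorem 4.4.

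The guarantees are theoretical. The block sizes in our bounds are far too large for a real district, and we have not tested smaller blocks numerically. The error is additive, so it says little when the optimal value per school is close to zero. For fixed $T$ and $\varepsilon$, the running time is also exponential in a power of $D$.

Two questions remain. At fixed accuracy and fixed $D$ and $m$, the necessary size of independently run blocks lies between $2^{\Omega(T/\log T)}$ and $2^{O(T)}$, and we do not know which bound is tight. It would also be useful to find conditions, plausible for school data, under which blocks of size polynomial in $T$ suffice.
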